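# The oracle complexity of splitting for multi-composed convex optimization problems with Lipschitz layers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many proximal evaluations of individual functions are needed to minimize a convex multi-composed function $f\circ F^1\circ\dots\circ F^n$ on Hilbert spaces to accuracy $\varepsilon$. The layers are cone-convex, satisfy the usual monotonicity hypotheses and are $\lambda$-Lipschitz, where $1\le\lambda\le2$. The conjugates of the partial compositions $f\circ F^1\circ\dots\circ F^i$ have domains of diameter at most $D$, and the intermediate values at some solution lie within distance $R$ of those at the starting point. For $\varepsilon\le DR/130$ and unrestricted dimension the answer is, up to absolute constants,
$$n\min\Big\{\sqrt{n+n^2(1-\lambda^{-2})}\;\frac{DR}{\varepsilon},\ \Big(\frac{DR}{\varepsilon}\Big)^2\Big\}.$$
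The upper bound is deterministic and rests on a new primal-dual splitting method. The lower bound holds for all randomized methods. We also apply the method to constrained problems that have primal and dual solutions and no duality gap, and to the computation of $\varepsilon$-optimality certificates.

**Key words:** multi-composed functions, conjugate duality, splitting methods, proximal mappings, oracle complexity, lower bounds

## 1 Introduction and preliminaries

The duality theory for multi-composed problems of Wanka and Wilfer [7] and of Grad, Wanka and Wilfer [3] describes the minimization of $f\circ F^1\circ\dots\circ F^n$ through the conjugates of $f$ and of the scalarized layers $\langle z,F^i(\cdot)\rangle$. In [3] it is suggested that splitting algorithms could profit from this separation, and the matter is left for later research. We determine how large the profit can be for Lipschitz layers. A method may evaluate the proximal mapping of any one of these functions, or equivalently of its conjugate, and we count the evaluations.

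Our main result, Theorem 3.2, concerns the class $\mathcal P(n,\lambda,D,R)$ of Definition 1.1. Put
$$\Gamma:=\sqrt{n+n^2(1-\lambda^{-2})},\qquad \theta:=DR/\varepsilon .$$
For $1\le\lambda\le2$ and $\theta\ge130$, the optimal number of evaluations is of order $n\min\{\Gamma\theta,\theta^2\}$. The two extreme cases are as follows.

| Layers | Optimal order | The subgradient bound $n\theta^2$ is optimal when |
|---|---|---|
| nonexpansive, $\lambda=1$ | $\min\{n^{3/2}\theta,\ n\theta^2\}$ | $n\gtrsim\theta^2$ |
| fixed $\lambda\in(1,2]$ | $\min\{n^{2}\theta,\ n\theta^2\}$ | $n\gtrsim\theta$ |

Thus splitting improves the dependence on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, but it costs a factor $\Gamma$ that no method can avoid. The lower bound uses spaces whose dimension is polynomial in $n$ and in the number of evaluations. For $\lambda$ close to $1$ it also uses that $D$ is a diameter rather than a Lipschitz constant (see Remark 3.2).

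Primal-dual methods for one nonlinear composition are given in [13]. Nested problems with stochastic first-order oracles and componentwise proximal steps are treated in [12], and splitting by epigraphical projections is used in [8, 9]. The closest upper bound known to us follows by applying the method of Yu and Neely [11] to the lifted problem of [7]. For componentwise orders, bounded $\lambda$ and $D$-Lipschitz partial compositions, their estimates give $O(n^2\theta)$ evaluations after optimal scaling. We gain a factor $\sqrt n$ for nonexpansive layers, and we show that no gain is possible when $\sqrt2\le\lambda\le2$ and $n\lesssim\theta$. Tight bounds with proximal oracles were proved for finite sums by Woodworth and Srebro [10]. We know of no earlier matching bounds in the depth of a composition for these oracles. The ideas we borrow are credited where they are used.

We now fix the framework. Let $n\ge1$ and $\lambda\ge1$, let $X_0,\dots,X_n$ be real Hilbert spaces, and let $K_i\subseteq X_i$, $i<n$, be closed convex cones, possibly $\{0\}$. For such a cone $K$ we write $x\leqq_K y$ if $y-x\in K$. Its dual cone is $K^*$, and $P_{K^*}$ is the projection onto $K^*$. Convexity and monotonicity of vector functions refer to these orders, and $(zF):=\langle z,F(\cdot)\rangle$. For a proper, convex and lower semicontinuous function $\psi$, we denote by $\psi^*$ its conjugate, by $\partial_\varepsilon\psi$ its $\varepsilon$-subdifferential, and by $\operatorname{prox}_\psi(c)$ the minimizer of $\psi+\frac12\|\cdot-c\|^2$.

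To accommodate constraints, we allow an additive term at each level. Throughout we assume the following.

- $F^i:X_i\to X_{i-1}$ is $K_{i-1}$-convex and $\lambda$-Lipschitz for $1\le i\le n$, and $(K_i,K_{i-1})$-increasing if $i<n$.
- $f_i:X_i\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous for $0\le i\le n$, and $K_i$-increasing if $i<n$.

The partial compositions
$$V_0:=f_0,\qquad V_i:=f_i+V_{i-1}\circ F^i$$
are convex and lower semicontinuous, and $V_i$ is $K_i$-increasing for $i<n$. We consider the problem
$$(P)\qquad \inf_{x\in X_n}V_n(x),$$
with optimal value $v(P)$. It is called *pure* if $f_0=f$ and $f_1=\dots=f_n=0$, so that $V_n=f\circ F^1\circ\dots\circ F^n$. The *trajectory* $\pi(x)$ of $x\in X_n$ is given by $\pi^n(x)=x$ and $\pi^{i-1}(x)=F^i(\pi^i(x))$.

For $y\in\prod_{i\le n}X_i$ and $z\in\prod_{i<n}K_i^*$ the Lagrangian is
$$\mathcal L(y,z):=\sum_{i=0}^nf_i(y^i)+\sum_{i=0}^{n-1}\langle z^i,F^{i+1}(y^{i+1})-y^i\rangle .$$
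Terms containing $F^0$ are always omitted, and the $n$-th component of a multiplier is understood to be $0$. With these conventions,
$$\mathcal L(\pi(x),z)=V_n(x),\qquad \inf_y\mathcal L(y,z)=-\sum_{i=0}^n\big(f_i+(z^{i-1}F^i)\big)^*(z^i).\tag{1}$$

**Definition 1.1.** Let $D,R>0$. The problem $(P)$ is *$(D,R)$-bounded* if

(i) each $V_i$, $0\le i\le n$, is real-valued and $\operatorname{dom}V_i^*$ has diameter at most $D$;

(ii) $V_n$ has a minimizer $x_*$ with $\|\pi^i(x_*)-\pi^i(0)\|\le R$ for $0\le i\le n$.

The class of all pure $(D,R)$-bounded problems, over all spaces and cones, is denoted by $\mathcal P(n,\lambda,D,R)$.

The set $\operatorname{dom}V_i^*$ contains every subgradient of $V_i$. Hence $D$ bounds the initial uncertainty about the multipliers, as $R$ does for the primal variables. If all $V_i$ are $L$-Lipschitz, then (i) holds with $D=2L$. For $\lambda=1$, condition (ii) just says that $\|x_*\|\le R$.

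**Definition 1.2.** A *call to layer $i$* takes $c\in X_i$, $s\ge0$ and, if $i\ge1$, $w\in K_{i-1}^*$. It returns
$$p=\operatorname{prox}_{sf_i+(wF^i)}(c),\qquad f_i(p),\qquad F^i(p).$$
Here $0f_i:=0$, so the choice $s=0$, $w=0$ evaluates the layer at $c$. A *method* knows the spaces, the cones and $n,\lambda,D,R$. It chooses its calls and its output by arbitrary measurable rules from the previous answers and, if it is randomized, from a random seed. Only calls are counted.

We need three elementary statements.

**Lemma 1.1.** *Let $\psi$ be proper, convex and lower semicontinuous.*

*(a) If $\psi$ is $K$-increasing, then $\operatorname{dom}\psi^*\subseteq K^*$.*

*(b) If $\operatorname{dom}\psi^*$ has diameter at most $D$ and contains $g$, then $\psi-\langle g,\cdot\rangle$ is $D$-Lipschitz.*

**Proof.** (a) For $g\in\operatorname{dom}\psi^*$, $y\in\operatorname{dom}\psi$, $k\in K$ and $t>0$ one has $\psi(y)\ge\psi(y-tk)\ge\langle g,y\rangle-t\langle g,k\rangle-\psi^*(g)$. Letting $t\to\infty$ gives $\langle g,k\rangle\ge0$.

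(b) Since $\psi=\psi^{**}$, the function in question is a proper supremum of affine functions whose slopes have norm at most $D$. $\square$

**Lemma 1.2.** *Let $V_0,\dots,V_{n-1}$ be real-valued. For every $y\in\prod_i\operatorname{dom}f_i$ there are $v^i\in\operatorname{dom}V_i^*\subseteq K_i^*$, $i<n$, such that $V_n(y^n)\le\mathcal L(y,v)$.*

**Proof.** For $i<n$ the function $V_i$ is continuous, so there exists $v^i\in\partial V_i(F^{i+1}(y^{i+1}))$. Then
$$V_{i+1}(y^{i+1})\le f_{i+1}(y^{i+1})+V_i(y^i)+\langle v^i,F^{i+1}(y^{i+1})-y^i\rangle .$$
Summation over $i<n$ gives the claim. $\square$

The third statement is the usual extragradient inequality (cf. [5]).

**Lemma 1.3.** *Let $z,v\in K^*$, $\zeta=P_{K^*}(z+a)$ and $z_+=P_{K^*}(z+b)$. Then*
$$2\langle b,v-\zeta\rangle\le\|z-v\|^2-\|z_+-v\|^2+\|b-a\|^2 .$$

**Proof.** The variational inequalities of the two projections give
$$2\langle b,v-z_+\rangle\le\|z-v\|^2-\|z_+-v\|^2-\|z_+-z\|^2,$$
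$$2\langle a,z_+-\zeta\rangle\le\|z_+-z\|^2-\|\zeta-z\|^2-\|z_+-\zeta\|^2 .$$
Add these to $2\langle b-a,z_+-\zeta\rangle\le\|b-a\|^2+\|z_+-\zeta\|^2$. $\square$

## 2 A splitting method for multi-composed optimization problems

The basic operation runs through the chain from the outer function to the innermost layer. Let $\beta>0$, $\alpha\in(0,1]$, points $y^i\in X_i$, and $\zeta^i\in K_i^*$ for $i<n$ be given, and let $\zeta^n=0$. The *proximal pass* computes, for $i=0,\dots,n$ in this order,
$$\begin{aligned}
\psi_i&=f_i+(w^{i-1}F^i), & p^i&=\operatorname{prox}_{\beta\psi_i}(y^i+\beta\zeta^i),\\
g^i&=\zeta^i-(p^i-y^i)/\beta,\qquad & w^i&=\alpha g^i+(1-\alpha)\zeta^i\quad(i<n).
\end{aligned}\tag{2}$$
It uses $n+1$ calls, and $g^i\in\partial\psi_i(p^i)$. The pass is well defined. Indeed, if $w^{i-1}\in K^*_{i-1}$, then $\psi_i$ is convex and, for $i<n$, $K_i$-increasing. Lemma 1.1(a) then gives $g^i\in K_i^*$, hence $w^i\in K_i^*$.

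**Algorithm 2.1.** Let $\beta>0$ and $\alpha:=\lambda^{-2}$. The state consists of $c^i\in X_i$, $i\le n$, and $z^i\in K_i^*$, $i<n$. One *sweep* has three steps.

1. Put $y^n=c^n$ and, for $i=n-1,\dots,0$,
$$y^i=\alpha F^{i+1}(y^{i+1})+(1-\alpha)c^i,\qquad \zeta^i=P_{K_i^*}\Big(z^i+\frac\alpha\beta\big(F^{i+1}(y^{i+1})-y^i\big)\Big).$$
2. Perform the proximal pass (2).
3. Replace the state by
$$c_+^i=c^i+p^i-y^i,\qquad z_+^i=P_{K_i^*}\Big(z^i+\frac\alpha\beta\big(F^{i+1}(p^{i+1})-p^i\big)\Big).$$

A sweep uses $2n+1$ calls. For $\lambda=1$, Step 1 simply computes the trajectory of $c^n$, and the stored intermediate points $c^i$, $i<n$, play no role. In general they enter with weight $1-\lambda^{-2}$. The same weight appears in the following estimate, and this is the source of the gain in $n$.

**Lemma 2.1.** *For $x\in\prod_{i\le n}\operatorname{dom}f_i$ and $v\in\prod_{i<n}K_i^*$ put*
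$$E(c,z):=\|c^n-x^n\|^2+(1-\alpha)\sum_{i<n}\|c^i-x^i\|^2+\frac{\beta^2}{\alpha}\sum_{i<n}\|z^i-v^i\|^2 .$$
*Then every sweep satisfies*
$$2\beta\big(\mathcal L(p,v)-\mathcal L(x,w)\big)\le E(c,z)-E(c_+,z_+).$$

**Proof.** Put $d^i=p^i-y^i$ and, for $i<n$,
$$e^i=F^{i+1}(p^{i+1})-F^{i+1}(y^{i+1}),\qquad r^i=F^{i+1}(p^{i+1})-p^i .$$
One has $\mathcal L(x,w)=\sum_{i\le n}(\psi_i(x^i)-\langle w^i,x^i\rangle)$ with $w^n=0$. Moreover, $\beta g^n=-d^n$ and $\beta(g^i-w^i)=-(1-\alpha)d^i$ for $i<n$. As $g^i\in\partial\psi_i(p^i)$, it follows that
$$\beta\big(\mathcal L(p,w)-\mathcal L(x,w)\big)\le-\langle d^n,p^n-x^n\rangle-(1-\alpha)\sum_{i<n}\langle d^i,p^i-x^i\rangle .$$
Since $\beta(w^i-\zeta^i)=-\alpha d^i$ for $i<n$, we also have
$$\beta\big(\mathcal L(p,v)-\mathcal L(p,w)\big)=\sum_{i<n}\big(\beta\langle r^i,v^i-\zeta^i\rangle+\alpha\langle d^i,r^i\rangle\big).$$
The definition of $y^i$ yields
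$$\alpha r^i-(1-\alpha)(p^i-x^i)=\alpha e^i-d^i-(1-\alpha)(c^i-x^i).$$
Adding the first two relations and inserting the third, we obtain
$$\begin{aligned}
2\beta\big(\mathcal L(p,v)-\mathcal L(x,w)\big)\le{}&-2\langle d^n,p^n-x^n\rangle+\sum_{i<n}\Big(2\beta\langle r^i,v^i-\zeta^i\rangle\\
&-2(1-\alpha)\langle d^i,c^i-x^i\rangle+2\alpha\langle d^i,e^i\rangle-2\|d^i\|^2\Big).
\end{aligned}\tag{3}$$

Because $c_+^i=c^i+d^i$ and $p^n=c_+^n$,
$$-2\langle d^n,p^n-x^n\rangle=\|c^n-x^n\|^2-\|c^n_+-x^n\|^2-\|d^n\|^2,$$
$$-2\langle d^i,c^i-x^i\rangle=\|c^i-x^i\|^2-\|c^i_+-x^i\|^2+\|d^i\|^2 .$$
The arguments of the projections in Steps 3 and 1 differ by $(\alpha/\beta)(e^i-d^i)$. Therefore Lemma 1.3 gives
$$2\beta\langle r^i,v^i-\zeta^i\rangle\le\frac{\beta^2}{\alpha}\big(\|z^i-v^i\|^2-\|z_+^i-v^i\|^2\big)+\alpha\|e^i-d^i\|^2 .$$
Substitute these three relations into (3) and use
$$\alpha\|e^i-d^i\|^2+(1-\alpha)\|d^i\|^2+2\alpha\langle d^i,e^i\rangle-2\|d^i\|^2=\alpha\|e^i\|^2-\|d^i\|^2 .$$
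The right-hand side of (3) is then at most
$$E(c,z)-E(c_+,z_+)-\|d^n\|^2+\sum_{i<n}\big(\alpha\|e^i\|^2-\|d^i\|^2\big).$$
Finally, $\alpha\|e^i\|^2\le\|d^{i+1}\|^2$ by the Lipschitz hypothesis. So the terms following $E(c,z)-E(c_+,z_+)$ add up to at most $-\|d^0\|^2\le0$. $\square$

For an initial state $(c_0,z_0)$ we write
$$B(x)^2:=\|c_0^n-x^n\|^2+(1-\lambda^{-2})\sum_{i<n}\|c_0^i-x^i\|^2 .$$

**Theorem 2.1.** *Let $\bar p$ and $\bar w$ be the averages of $p$ and $w$ over the first $N$ sweeps. For all $x\in\prod_{i\le n}\operatorname{dom}f_i$ and $v\in\prod_{i<n}K_i^*$,*
$$\mathcal L(\bar p,v)-\mathcal L(x,\bar w)\le\frac1{2N}\Big(\frac{B(x)^2}{\beta}+\beta\lambda^2\sum_{i<n}\|z_0^i-v^i\|^2\Big).$$

**Proof.** Sum the inequality of Lemma 2.1 over the sweeps. Then use that $\mathcal L(\cdot,v)$ is convex and $\mathcal L(x,\cdot)$ is affine. $\square$

The proximal pass also provides starting multipliers and approximate subgradients.

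**Lemma 2.2.** *Let $(P)$ be $(D,R)$-bounded and $x\in X_n$. Perform (2) with $\alpha=1$ and $y=\pi(x)$.*

*(a) It holds $g^i\in\operatorname{dom}V_i^*$ for all $i$.*

*(b) If $\zeta^i\in\operatorname{dom}V_i^*$ for all $i<n$, then $\|g^n\|\le D$ and $g^n\in\partial_\eta V_n(x)$, where $\eta=\beta D^2(1+n(1+\lambda))$.*

**Proof.** (a) Define affine functions by $A_0=f_0(p^0)+\langle g^0,\cdot-p^0\rangle$ and
$$A_i=f_i(p^i)+A_{i-1}(F^i(p^i))+\langle g^i,\cdot-p^i\rangle .$$
Then $A_0\le V_0$. Since $w^{i-1}=g^{i-1}$, the function $f_i+A_{i-1}\circ F^i$ differs from $\psi_i$ by a constant. By induction $A_i\le f_i+A_{i-1}\circ F^i\le V_i$, so $g^i\in\operatorname{dom}V_i^*$.

(b) As $V_n$ is bounded below, $\zeta^n=0\in\operatorname{dom}V_n^*$. Hence $\|g^n\|\le D$ and $\|p^i-y^i\|=\beta\|g^i-\zeta^i\|\le\beta D$ for all $i$. It follows that $\|F^i(p^i)-p^{i-1}\|\le(1+\lambda)\beta D$.

The functions $W_i=V_i-A_i$ are $D$-Lipschitz by Lemma 1.1(b). They satisfy $W_0(p^0)=0$ and
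$$W_i(p^i)=W_{i-1}(F^i(p^i))\le W_{i-1}(p^{i-1})+(1+\lambda)\beta D^2 .$$
Thus $W_n(x)\le W_n(p^n)+\beta D^2\le\eta$. Together with $A_n\le V_n$, this proves the claim. $\square$

**Theorem 2.2.** *For every $N\ge1$ there is a deterministic method that makes at most $(2n+1)(N+1)$ calls and returns, for every $(D,R)$-bounded problem, pure or not, a point $\hat x$ with*
$$V_n(\hat x)-v(P)\le DR\min\Big\{\frac{\lambda\Gamma}{N},\frac{2}{\sqrt N}\Big\}.$$

**Proof.** Compute $c_0=\pi(0)$ and perform one pass with $y=c_0$, $\zeta=0$ and $\alpha=\beta=1$. This takes $2n+1$ calls and, by Lemma 2.2(a), gives $z_0^i:=g^i\in\operatorname{dom}V_i^*\subseteq K_i^*$ for $i<n$. We continue according to which of the two bounds is smaller.

For the first bound, run $N$ sweeps from $(c_0,z_0)$ with $\beta=\Gamma R/(\lambda nD)$ and return $\hat x=\bar p^n$. Apply Theorem 2.1 with $x=\pi(x_*)$ and with the multiplier $v$ that Lemma 1.2 assigns to $\bar p$. One has $B(x)^2\le\Gamma^2R^2/n$ and $\|z_0^i-v^i\|\le D$. By (1),
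$$V_n(\hat x)-v(P)\le\frac1{2N}\Big(\frac{\Gamma^2R^2}{n\beta}+\beta\lambda^2nD^2\Big)=\frac{\lambda\Gamma DR}{N}.$$

For the second bound, choose $\beta$ so that $\eta\le DR/\sqrt N$ in Lemma 2.2(b). Put $\sigma=R/(D\sqrt N)$, $x_0=0$ and $x_{k+1}=x_k-\sigma g_k$. Here $g_k$ is the $\eta$-subgradient at $x_k$ given by that lemma with $\zeta=z_0$, at the cost of $2n+1$ calls. Then
$$2\sigma\big(V_n(x_k)-v(P)-\eta\big)\le\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2+\sigma^2D^2 .$$
Hence the average of $x_0,\dots,x_{N-1}$ has error at most $\eta+DR/\sqrt N$. $\square$

**Remark 2.1.** Every pure problem with Lipschitz data can be reduced to $\lambda=1$. Let $f$ be $L_0$-Lipschitz and $F^i$ be $L_i$-Lipschitz, with all $L_i>0$. Dividing the norm of $X_i$ by $L_{i+1}\cdots L_n$ makes the layers nonexpansive, and it only rescales the parameters of the calls. If a minimizer has norm at most $R$, Theorem 2.2 gives the error $2\sqrt n\,L_0\cdots L_nR/N$.

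**Remark 2.2.** For $n=1$, $\lambda=1$, $K_0=\{0\}$ and linear $F^1$, Algorithm 2.1 is a form of the method of Chambolle and Pock [1]. For identity layers it is a Gauss-Seidel prediction followed by a correction, of the kind introduced for linear constraints by He, Tao and Yuan [4]. Proximal steps on scalarized Lipschitz constraints appear in [11]. Proximal steps within backpropagation were used in [2] to train the weights of neural networks.

## 3 Lower bounds and the optimal complexity

The classical hard function for subgradient methods is a maximum of orthonormal linear forms [6]. It is useless here, because one proximal evaluation can reveal the sum of all these forms. We therefore extend it to a larger space in such a way that a proximal evaluation reveals at most one new form. Layers of the chain will then restrict the extension to the original space. The use of random orthonormal systems and of independent blocks follows [10].

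Let $m>M\ge1$ be integers and $H=\mathbb R^m\times\mathbb R^m$. Take orthonormal systems $\xi_1,\dots,\xi_M$ in $\mathbb R^m\times\{0\}$ and $\omega_1,\dots,\omega_M$ in $\{0\}\times\mathbb R^m$. With $\delta=1/(2M^{3/2})$ define
$$q_j=\xi_j+\omega_j+2\sum_{l<j}\omega_l,\qquad \ell_j(u)=\langle q_j,u\rangle+(M+1-j)\delta\|u\|,$$
$$h_k=\max\Big\{-\frac1{2\sqrt M},\ \ell_1,\dots,\ell_k\Big\},\qquad h=h_M .$$

**Lemma 3.1.** *(a) The function $h$ is convex and $3\sqrt M$-Lipschitz, $h(0)=0$, and $h(\cdot,0)$ is $2$-Lipschitz.*

*(b) The minimum of $h$ is $-1/(2\sqrt M)$. It is attained at the unit vector $(a_*,0):=-M^{-1/2}\sum_j\xi_j$.*

*(c) If $u\in\mathbb R^m\times\{0\}$ and $|\langle\xi_M,u\rangle|\le\delta\|u\|$, then $h(u)\ge0$.*

**Proof.** One has $\|q_j\|^2=4j-2$ and $M\delta=1/(2\sqrt M)$. On $\mathbb R^m\times\{0\}$ one has $\langle q_j,\cdot\rangle=\langle\xi_j,\cdot\rangle$. These facts give (a). They also give $\ell_j(a_*,0)\le-M^{-1/2}+M\delta=-1/(2\sqrt M)$, which proves (b). Under the hypothesis of (c), $\ell_M(u)\ge0$. $\square$

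The next lemma is the key to the lower bound. It puts no restriction on the size of the query or on the step length.

**Lemma 3.2.** *Let $1\le k\le M$ and $c\in H$, and let $c^\perp$ be the projection of $c$ onto $\{\xi_j,\omega_j:j<k\}^\perp$. Assume that*
$$|\langle\xi_j,c\rangle|\le\tfrac\delta8\|c^\perp\|\quad\text{and}\quad|\langle\omega_j,c\rangle|\le\tfrac\delta8\|c^\perp\|\qquad(k\le j\le M).\tag{4}$$
*Then for every $s\ge0$ the point $p=\operatorname{prox}_{sh_k}(c)$ satisfies $h(p)=h_k(p)$ and $p=\operatorname{prox}_{sh}(c)$.*

**Proof.** Since $h\ge h_k$, the first assertion implies the second. The first is clear if $p=0$, so let $p\ne0$. All $\ell_j$ are differentiable at $p$. The optimality condition for $p$ gives $\mu_1,\dots,\mu_k,\nu\ge0$ with $c-p=\sum_{l\le k}\mu_lq_l+\nu p$. Thus, with $\kappa=1/(1+\nu)$,
$$p=\kappa\Big(c-\sum_{l\le k}\mu_lq_l\Big).\tag{5}$$
Projecting (5) onto $\{\xi_j,\omega_j:j\le k\}^\perp$ and using (4) for $j=k$, we get
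$$\|p\|\ge\kappa\sqrt{1-\delta^2/32}\;\|c^\perp\|\ge\tfrac12\kappa\|c^\perp\| .$$

For $j>k$ one has
$$q_j-q_k=\xi_j-\xi_k+\omega_j+\omega_k+2\sum_{k<l<j}\omega_l .$$
This vector is orthogonal to $q_1,\dots,q_{k-1}$. It is also orthogonal to $q_k$, because $\langle\omega_k-\xi_k,\omega_k+\xi_k\rangle=0$. The absolute values of its coefficients add up to $2(j-k)+2\le4(j-k)$. By (5) and (4),
$$\langle q_j-q_k,p\rangle=\kappa\langle q_j-q_k,c\rangle\le\tfrac12(j-k)\delta\kappa\|c^\perp\|\le(j-k)\delta\|p\| .$$
This means that $\ell_j(p)\le\ell_k(p)$ for all $j>k$. Hence $h(p)=h_k(p)$. $\square$

We now build a chain from $n$ such functions $h^0,\dots,h^{n-1}$, each with its own orthonormal systems. Put
$$L=\frac D2,\qquad\rho=\frac{\Gamma^2}{n},\qquad r=R\sqrt{\frac{\rho}{6n}},\qquad\tau=\frac{L}{\sqrt{9M+4\Gamma^2}},$$
$$\gamma_k=\max\{\lambda^{-k},\rho^{-1/2}\}\quad(k\ge0),\qquad\Lambda_n=0,\qquad\Lambda_{i-1}=\max\Big\{L,\frac{\sqrt{\Lambda_i^2+L^2}}{\lambda}\Big\}.$$
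Note that $\gamma_0=1$ and $1\le\gamma_k/\gamma_{k+1}\le\lambda$.

Let $Y=(\mathbb R^m)^{n+1}$, with elements $y=(a_0,\dots,a_{n-1},b)$, and take $X_i=Y\times\mathbb R$ and $K_i=\{0\}\times\mathbb R_+$. For $1\le i\le n$, let $U_i:Y\to Y$ multiply $a_j$ by $\gamma_{i-1-j}/\gamma_{i-j}$ for $j<i$ and set all other blocks, including $b$, to zero. Put $\varphi_n=0$ and $\varphi_i(y)=\tau r\,h^i(a_i/r,b/r)$ for $i<n$. Finally, define
$$f(y,t)=\Lambda_0t+\varphi_0(y),\qquad F^i(y,t)=\Big(U_iy,\ \frac{\Lambda_it+\varphi_i(y)}{\Lambda_{i-1}}\Big).\tag{6}$$

**Lemma 3.3.** *The pure problem given by (6) belongs to $\mathcal P(n,\lambda,D,R)$. For $x=(a_0,\dots,a_{n-1},b,t)$ it holds*
$$V_n(x)-v(P)=\tau r\sum_{j<n}\Big(h^j\Big(\frac{a_j}{r\gamma_{n-j}},0\Big)+\frac1{2\sqrt M}\Big),\tag{7}$$
*and every summand is nonnegative. If $\lambda\ge\sqrt2$, all $V_i$ are $D$-Lipschitz.*

**Proof.** The convexity and monotonicity hypotheses are evident from (6). The first component of $F^i$ is $\lambda$-Lipschitz and depends only on $(a_j)_{j<i}$. The second vanishes for $i=n$ and otherwise depends only on $(a_i,b,t)$. Since $\varphi_i$ is $L$-Lipschitz, its Lipschitz constant is at most $\sqrt{\Lambda_i^2+L^2}/\Lambda_{i-1}\le\lambda$. The two groups of variables are disjoint, so $F^i$ is $\lambda$-Lipschitz.

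Induction on $i$ gives
$$V_i(y,t)=\Lambda_it+\varphi_i(y)+\tau r\sum_{j<i}h^j\Big(\frac{a_j}{r\gamma_{i-j}},0\Big).$$
The terms depend on disjoint blocks, and $\gamma_k\ge\rho^{-1/2}$. By Lemma 3.1(a), the function $V_i-\Lambda_it$ has Lipschitz constant at most $\tau\sqrt{9M+4n\rho}=L$. Hence $\operatorname{dom}V_i^*$ lies in a ball of radius $L$, which proves (i) of Definition 1.1. If $\lambda\ge\sqrt2$, then $\Lambda_i\le L$ for all $i$, so $V_i$ is $D$-Lipschitz.

By Lemma 3.1(b), the point $x_*$ with $a_j=r\gamma_{n-j}a_*^j$, $b=0$ and $t=0$ minimizes $V_n$. This gives (7). It remains to check (ii), where $\pi^i(0)=0$ for all $i$.

The nonzero blocks of the $Y$-component of $\pi^i(x_*)$ are $r\gamma_{i-j}a_*^j$ with $j\le\min\{i,n-1\}$. Observe that
$$\rho\sum_{k<n}\lambda^{-2k}=\sum_{k<n}\lambda^{-2k}+n(1-\lambda^{-2n})\le2n .$$
As $\gamma_k$ is nonincreasing, the squared norm of that component is at most
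$$r^2\sum_{k<n}\gamma_k^2\le r^2\Big(\frac{2n}{\rho}+\frac n\rho\Big)=\frac{R^2}{2}.$$
In particular $\|x_*\|\le R/\sqrt2$. For $i<n$ the last component $t^i$ of $\pi^i(x_*)$ satisfies $\Lambda_it^i=-(n-1-i)\tau r/(2\sqrt M)$. Since $\Lambda_i\ge L$, and since $V_n$ is $L$-Lipschitz with $V_n(0)=0$,
$$|t^i|\le|V_n(x_*)|/L\le\|x_*\|\le R/\sqrt2 .$$
Therefore $\|\pi^i(x_*)\|\le R$. $\square$

**Theorem 3.1.** *Let $n,N\ge1$ be integers, $\lambda\ge1$ and $D,R>0$. For every randomized method making at most $nN$ calls there is a finite-dimensional problem in $\mathcal P(n,\lambda,D,R)$ on which, with probability at least $9/10$, the output $\hat x$ satisfies*
$$V_n(\hat x)-v(P)>\frac{DR}{130}\min\Big\{\frac\Gamma N,\frac1{\sqrt N}\Big\}.$$
*If $\lambda\ge\sqrt2$, the problem can be chosen so that all $V_i$ are $D$-Lipschitz.*

**Proof.** Take $M=2N$ and $m=M+7680\,nM^5$. Draw the $2n$ orthonormal systems in (6) independently and uniformly, and independently of the seed of the method.

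*Step 1: what a call reveals.* Layer $n$ does not depend on the random systems. For $1\le i<n$ and $w=(w',\sigma)\in Y\times\mathbb R_+$ one has
$$(wF^i)(y,t)=\langle w',U_iy\rangle+\frac{\sigma}{\Lambda_{i-1}}\big(\Lambda_it+\varphi_i(y)\big).$$
The linear terms do not involve $(a_i,b)$. So the proximal mapping acts on all other coordinates by a known translation. It sends $(a_i,b)$ to $r\operatorname{prox}_{s'h^i}(c)$, where $c=(a_i,b)/r$ and $s'=\sigma\tau/(r\Lambda_{i-1})$. Layer $0$ has the same structure. Hence the answer to a call to layer $i<n$ is determined by the call and by the *proximal path*
$$s'\mapsto\Big(\operatorname{prox}_{s'h^i}(c),\ h^i\big(\operatorname{prox}_{s'h^i}(c)\big)\Big),\qquad s'\ge0.\tag{8}$$
We refer to $c$ as the centre of the call.

*Step 2: a modified run.* Answer the $k$-th call to layer $i<n$ with $h^i_{\min\{k,M\}}$ in place of $h^i$. We may assume that the method is defined on every sequence of answers and always stops after at most $nN$ calls.

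For $k\le M$, let $\mathcal F_{i,k}$ be the $\sigma$-algebra generated by the seed, the systems belonging to the other layers, and the vectors $\xi_j^i,\omega_j^i$ with $j<k$. The modified run is $\mathcal F_{i,k}$-measurable until it issues the $k$-th call to layer $i$ or stops, whichever happens first.

Conditionally on $\mathcal F_{i,k}$, each $\xi_j^i$ and $\omega_j^i$ with $j\ge k$ is uniformly distributed on the unit sphere of a subspace of $\{\xi_l^i,\omega_l^i:l<k\}^\perp$ of dimension greater than $m-M$. If the $k$-th call occurs and has centre $c$, the inner product of such a vector with $c$ has conditional second moment at most $\|c^\perp\|^2/(m-M)$. By Markov's inequality, each inequality in (4) fails with probability at most
$$\frac{64}{\delta^2(m-M)}=\frac{256M^3}{m-M}.$$

If layer $i$ receives fewer than $M$ calls, the output is determined by $\mathcal F_{i,M}$. Let $\hat a_i$ be its $i$-th block. The same bound then applies to the event that layer $i$ receives fewer than $M$ calls and
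$$|\langle\xi_M^i,(\hat a_i,0)\rangle|>\delta\|\hat a_i\| .$$
There are at most $2nM^2+n\le3nM^2$ events in total. By the choice of $m$, with probability at least $9/10$ none of them occurs.

*Step 3: the error.* Suppose that none of these events occurs. By Lemma 3.2 and induction over the calls, the modified run coincides with the true run. At most $nN/M=n/2$ layers receive $M$ or more calls. For each of the remaining indices $i<n$, Lemma 3.1(c) shows that the corresponding summand in (7) is at least $1/(2\sqrt M)$. Consequently,
$$V_n(\hat x)-v(P)\ge\frac{n\tau r}{4\sqrt M}=\frac{DR\,\Gamma}{8\sqrt{12N(18N+4\Gamma^2)}}\ge\frac{DR}{8\sqrt{264}}\min\Big\{\frac\Gamma N,\frac1{\sqrt N}\Big\},$$
and $8\sqrt{264}<130$. By Fubini's theorem there is a fixed choice of the orthonormal systems for which this holds with probability at least $9/10$ over the seed. The last assertion follows from Lemma 3.3. $\square$

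Let $T(\varepsilon)$ be the least number of calls with which a randomized method finds, for every problem in $\mathcal P(n,\lambda,D,R)$, an $\varepsilon$-optimal solution with probability at least $1/2$.

**Theorem 3.2.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge1$, $\lambda\ge1$ and $\theta=DR/\varepsilon\ge130$,*
$$C_1\,n\min\{\Gamma\theta,\theta^2\}\le T(\varepsilon)\le C_2\,n\min\{\lambda\Gamma\theta,\theta^2\}.$$
*The upper bound is attained by a deterministic method. In particular, for $1\le\lambda\le2$ the deterministic and the randomized complexities are both of order*
$$n\min\Big\{\sqrt{n+n^2(1-\lambda^{-2})}\;\frac{DR}\varepsilon,\ \Big(\frac{DR}\varepsilon\Big)^2\Big\}.$$

**Proof.** For the upper bound apply Theorem 2.2 with $N=\lceil\min\{\lambda\Gamma\theta,4\theta^2\}\rceil$.

For the lower bound let $\mu=\min\{\Gamma\theta/130,(\theta/130)^2\}\ge1$ and $N=\lfloor\mu\rfloor\ge\mu/2$. By Theorem 3.1, every method with at most $nN$ calls has, on some problem of the class, an error greater than $\varepsilon$ with probability at least $9/10$. Hence $T(\varepsilon)>n\mu/2$. $\square$

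**Remark 3.1.** The proof of Theorem 3.1 uses only that an answer is determined by the path (8) at a single centre. It therefore also covers methods that project onto $\operatorname{epi}f$ and onto the cone-epigraphs of the layers, as in [8, 9]. For (6), such a projection splits into a known linear part and a projection onto a set of the form $\{\Lambda_it+\varphi_i\le\Lambda t'\}$ with $\Lambda>0$. The $(a_i,b)$-component of the latter lies on the rescaled proximal path, and feasibility and complementarity single it out.

**Remark 3.2.** Suppose that the diameter bound in Definition 1.1 is replaced by a common Lipschitz bound on the $V_i$. The upper bound persists. The lower bound persists, up to constants, in two cases.

- For pure problems with $\lambda\ge\sqrt2$, this is part of Theorem 3.1.
- For every $\lambda\ge1$ it holds if additive terms are allowed. Delete the coordinate $t$ in (6) and take $K_i=\{0\}$, $F^i=U_i$ and $f_i=\varphi_i$. Then all $V_i$ are $L$-Lipschitz and the proof is unchanged.

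For pure problems with $\lambda=1$, the function $f$ in (6) has a linear part of norm $L\sqrt n$. We do not decide whether the factor $\sqrt n$ in Remark 2.1 is necessary when the error is measured against the product of the Lipschitz constants. Nor do we remove the factor $\lambda$ between the two bounds of Theorem 3.2 for large $\lambda$.

## 4 Applications

We return to two topics of [3], constrained problems and $\varepsilon$-optimality conditions.

### 4.1 Constrained problems

Theorem 2.1 does not require the functions $f_i$ to be finite or Lipschitz. Strong duality is enough to turn it into a convergence rate.

**Theorem 4.1.** *Let $(P)$ have a finite optimal value and a solution $x_*$. Let $z_*\in\prod_{i<n}K_i^*$ satisfy $\inf_y\mathcal L(y,z_*)=v(P)$. Choose any $c_0$, put $z_0=0$, and take positive numbers $B\ge B(\pi(x_*))$ and $Z\ge(\sum_{i<n}\|z_*^i\|^2)^{1/2}$. After $N$ sweeps with $\beta=B/(2\lambda Z)$,*
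$$\Big|\sum_{i=0}^nf_i(\bar p^i)-v(P)\Big|\le\frac{2\lambda BZ}{N},\qquad\Big(\sum_{i<n}\operatorname{dist}^2\big(F^{i+1}(\bar p^{i+1})-\bar p^i,-K_i\big)\Big)^{1/2}\le\frac{2\lambda B}{N}.$$

**Proof.** Let $\Theta=\sum_if_i(\bar p^i)-v(P)$, and let $\Delta$ be the left-hand side of the second inequality. By Moreau's decomposition, the maximum of $\sum_{i<n}\langle v^i,F^{i+1}(\bar p^{i+1})-\bar p^i\rangle$ over all $v\in\prod_{i<n}K_i^*$ with $\|v\|\le1$ equals $\Delta$.

Apply Theorem 2.1 with $x=\pi(x_*)$ and maximize over $\|v\|\le2Z$. This gives $\Theta+2Z\Delta\le2\lambda BZ/N$. On the other hand, $\mathcal L(\bar p,z_*)\ge v(P)$ gives $\Theta+Z\Delta\ge0$. Both assertions follow. $\square$

Consider the problem of [3],
$$(P^C)\qquad\inf\{(f\circ F^1\circ\dots\circ F^n)(x):x\in S,\ G(x)\in-Q\}.$$
Assume that $f$ and the $F^i$ satisfy our standing hypotheses and that $S$ is nonempty, closed and convex. Let $Q$ be a closed convex cone in a Hilbert space $W$, let $G$ be $Q$-convex, and let $(F^n,G)$ be $\lambda$-Lipschitz.

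To write $(P^C)$ in the form $(P)$, replace $X_{n-1}$, $K_{n-1}$ and $F^n$ by $X_{n-1}\times W$, $K_{n-1}\times Q$ and $(F^n,G)$. Take for $f_n$ the indicator function of $S$, and add to $f_{n-1}$ the indicator function of $-Q$ in the new variable. The dual function in (1) is then the objective of the Lagrange dual $(D^{C_L})$ of [3].

By [3, Theorem 2.1], the closedness type condition $(RC_L)$ of that paper ensures that this dual has a solution and that there is no duality gap. Thus, if $(RC_L)$ holds and $(P^C)$ has a solution with finite value, Theorem 4.1 applies. The algorithm uses the proximal mappings of exactly those functions whose conjugates occur in $(D^{C_L})$.

**Remark 4.1.** The ratio $a^2/l$ in the fractional problem of [3] is not Lipschitz. If $l>0$ and $0\le a\le\mu l$ on the feasible set, it can be replaced there by $\max_{0\le s\le\mu}(2sa+s^2b)$ with $b=-l$. This function is convex, increasing and Lipschitz on $\mathbb R^2$, so it is an admissible layer.

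### 4.2 Computing $\varepsilon$-optimality conditions

In [3, Theorem 3.2], $\varepsilon$-optimality is characterized by dividing $\varepsilon$ among Young-Fenchel gaps of the individual layers and a complementarity term. For bounded feasible sets and nonexpansive layers, Algorithm 2.1 computes the corresponding certificate for $(P)$.

**Theorem 4.2.** *Let $\lambda=1$, let $V_0,\dots,V_{n-1}$ be real-valued and $L$-Lipschitz, and let $\operatorname{dom}f_n$ lie in the ball of radius $R$ about $0$, where $L,R>0$. Run $N\ge\sqrt n\,LR/\varepsilon$ sweeps from $c_0=0$, $z_0=0$ with $\beta=R/(L\sqrt n)$, and put $\hat x=\bar p^n$ and $\bar w^n=0$. Then there are $\varepsilon_0,\dots,\varepsilon_n\ge0$ with $\sum_i\varepsilon_i\le\varepsilon$ and*
$$\bar w^i\in\partial_{\varepsilon_i}\big(f_i+(\bar w^{i-1}F^i)\big)\big(\pi^i(\hat x)\big),\qquad i=0,\dots,n .$$
*Moreover, $\hat x$ is $\varepsilon$-optimal for $(P)$ and $\bar w$ is $\varepsilon$-optimal for its Lagrange dual.*

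**Proof.** Lemma 1.2 provides $v$ with $\|v^i\|\le L$ and $V_n(\hat x)\le\mathcal L(\bar p,v)$. Since $\lambda=1$, one has $B(x)\le R$ for every $x\in\prod_i\operatorname{dom}f_i$. Taking the supremum over these $x$ in Theorem 2.1 gives
$$V_n(\hat x)-\inf_y\mathcal L(y,\bar w)\le\frac{\sqrt n\,LR}{N}\le\varepsilon .$$
By weak duality, this proves the last assertion.

Now put $\bar\psi_i=f_i+(\bar w^{i-1}F^i)$ and
$$\varepsilon_i=\bar\psi_i(\pi^i(\hat x))+\bar\psi_i^*(\bar w^i)-\langle\bar w^i,\pi^i(\hat x)\rangle\ge0 .$$
By (1), the sum of the $\varepsilon_i$ equals $V_n(\hat x)-\inf_y\mathcal L(y,\bar w)$. The inclusions are the Young-Fenchel characterization of the $\varepsilon_i$-subdifferentials. $\square$
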